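\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\qTr}{qTr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
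\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cQ}{\bar{\mathbf{Q}}}

\begin{document}

\title{Real quaternion random matrices with prescribed singular values:\\ exact density and local limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the matrices $\bG=\bU\bA^{1/2}$, where $\bU$ is Haar distributed on the compact symplectic group and $\bA$ is fixed, positive definite and not scalar. The induced real quaternion spherical ensemble of Mays and Ponsaing is a mixture of these ensembles. We give a closed formula for the eigenvalue density, for every such $\bA$ at finite size $N$.

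Under three explicit conditions on the singular values, which in particular keep the microscopic scale between order $1/N$ and $o(1)$, we then find all subsequential local limits of the $m$-point correlation functions. The base point lies in the closed spectral annulus, either on the real axis or at an angle bounded away from it. The limits are Pfaffian in the first case and determinantal in the second. They are indexed by a Laguerre--P\'olya function and an interval, and hold on the domain (the plane or a half-plane) where their kernels converge. They include the Ginibre, almost-circular and truncated symplectic limits as special cases. As consequences we obtain a quaternion single ring theorem, assuming only that the singular value distribution converges weakly to a non-degenerate law on $(0,\infty)$, and a spherical annulus law for induced matrices built from full-rank i.i.d.\ arrays with mean zero and finite variance.
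\end{abstract}

\section{Introduction and main results}

Of the three Gaussian ensembles introduced by Ginibre \cite{Gin}, with real ($\beta=1$), complex ($\beta=2$) and real quaternion ($\beta=4$) entries, the last is recognized by eigenvalues that come in conjugate pairs and avoid the real axis. Much of what is known about this symmetry class comes from a few solvable models. One of them is the induced spherical ensemble of Mays and Ponsaing \cite{MP}, which can be realized as
\begin{equation}\label{e:induced}
\bG=\bU(\bY^\dagger\bY)^{1/2},\qquad \bY=\bX(\bW^\dagger\bW)^{-1/2}.
\end{equation}
Here $\bU$ is Haar distributed on the group $Sp(N)$ of unitary quaternion matrices, and $\bX$, $\bW$ are quaternion Gaussian matrices of sizes $(N+L)\times N$ and $n\times N$, all three independent. In \cite{MP} the eigenvalue density is computed as a double sum. Away from the real axis it is found to become uniform on a spherical annulus, with an $\erfc$ profile at the edges. Byun and Forrester \cite{BF} later obtained the limits of all correlation functions along the real axis. Local limits have also been found for the quaternion Ginibre \cite{Kan,ABK}, truncated \cite{KL} and almost-circular \cite{BC} ensembles, and recently, both on and off the axis, for products of induced Ginibre matrices \cite{AAL}. All these works use an explicit Pfaffian kernel at finite $N$, which is available because the singular values have a special distribution.

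The construction \eqref{e:induced} makes sense for any $\bY$. For $\beta=1,2$ the global spectrum of such matrices is the subject of the single ring theorem \cite{FZ,HL,GKZ,RV}. For $\beta=2$, Wei and Fyodorov \cite{WF} found the exact density for prescribed singular values, Kieburg and K\"osters \cite{KK} related the joint laws of eigenvalues and singular values, and Fyodorov and Sommers \cite{FS} found the local correlations of finite rank contractions. Our aim is to extend the exact density and the scaled limits of \cite{MP} to prescribed singular values for $\beta=4$. We therefore study
\begin{equation}\label{e:model}
\bG=\bU\bA^{1/2},\qquad \bA=\diag(a_1,\dots,a_N),\qquad a_i>0\ \text{ not all equal}.
\end{equation}
Taking $\bA$ diagonal is no restriction, by the invariance of Haar measure. Almost surely $\bG$ has $N$ eigenvalues in the upper half plane $\C_+$, and we write $\rho_{(m)}$ for their correlation functions with respect to area, so that $\int_{\C_+}\rho_{(1)}=N$.

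Let $e_p^{(i)}$ be the elementary symmetric polynomial of degree $p$ in the variables $a_l$, $l\ne i$, and put
\[
S_{p,q}(x):=\sum_{i,l=1}^N(2+\delta_{il})\,a_ia_l\,e_p^{(i)}e_q^{(l)}\sum_{v>x}\Res\frac{(v-x)^{2N}}{(v-a_i)(v-a_l)\prod_{j=1}^N(v-a_j)^2},
\]
where the inner sum runs over the poles in $v$ to the right of $x$.

\begin{theorem}\label{t:exact}
For the ensemble \eqref{e:model} and $z=|z|e^{\ii\theta}\in\C_+$,
\begin{equation}\label{e:exact}
\rho_{(1)}(z)=\frac{4\sin\theta}{\pi N}\sum_{p=0}^{N-1}\sum_{q=0}^{p}\frac{\sin((2p-2q+1)\theta)}{|z|^{2(p+q+2)}}\sum_{j=0}^q c_{p,q,j}\,S_{p+j,q-j}(|z|^2).
\end{equation}
Here, with $d=p-q$ and with $(d+2j)(d+j-1)!$ read as $1$ when $d=j=0$,
\[
c_{p,q,j}:=\frac{q!\,(d+\frac32)_q}{(N-p)_p\,(N-q+\frac12)_q}\;\frac{(d+2j)(d+j-1)!\,(-\frac12)_j}{j!\,(d+\frac32)_j}.
\]
\end{theorem}

For random $a_i$ independent of $\bU$ one averages \eqref{e:exact}; the density of \cite{MP} is one such average.

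We now let the $a_i$ depend on $N$, and define
\[
r_{\rm in}^2:=\Big(\frac1N\sum_i a_i^{-1}\Big)^{-1},\qquad r_{\rm out}^2:=\frac1N\sum_i a_i .
\]
For a radius $r=r_N\in[r_{\rm in},r_{\rm out}]$ there is, by monotonicity, exactly one $s\in[0,1]$ such that
\begin{equation}\label{e:s}
\sum_{i=1}^N b_i=0,\qquad b_i:=\frac{a_i-r^2}{(1-s)r^2+sa_i}.
\end{equation}
Set
\[
\sigma^2:=\sum_i b_i^2,\qquad \gamma:=1-\frac{s(1-s)\sigma^2}{N}=\frac1N\sum_i\frac{r^2a_i}{((1-s)r^2+sa_i)^2},\qquad \varepsilon:=\frac{\sigma}{2N\sqrt\gamma}.
\]
The number $\varepsilon$ is the microscopic scale, relative to $r$. Our assumptions are
\begin{equation}\label{e:H}
\liminf_{N\to\infty}\sigma>0,\qquad \sigma=o(N),\qquad \liminf_{N\to\infty}\gamma>0.
\end{equation}
The limits are governed by
\begin{equation}\label{e:FJ}
F_N(t):=\prod_{i=1}^N\Big(1+\frac{tb_i}{\sigma}\Big)\longrightarrow F(t),\qquad J_N:=\big(-s\sigma,(1-s)\sigma\big)\longrightarrow J,
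\end{equation}
where the first limit is locally uniform on $\C$ and the second means that the endpoints converge in $[-\infty,\infty]$ to those of the open interval $J$. Since $|1+u|^2\le e^{2\re u+|u|^2}$, we have $|F_N(t)|\le e^{|t|^2/2}$. Thus \eqref{e:FJ} holds along a further subsequence of any subsequence.

The zeros of $F_N$ are real and lie outside $J_N$, so $F$ is positive and log-concave on $J$. Moreover $F_N^{-2}$ is the Laplace transform of $\sum_i\Gamma_ib_i/\sigma$, with independent gamma variables $\Gamma_i$ of shape $2$, and $|F_N(\ii\tau)|^2\ge1+\tau^2$. Hence
\[
h(y):=\frac1{2\pi}\int_\R\frac{e^{\ii\tau y}}{F(\ii\tau)^2}\,d\tau
\]
is a bounded continuous probability density. Let $\Omega$ be the set of $\zeta\in\C$ with $\int_JF(t)e^{-t\re\zeta}dt<\infty$. If $J=\R$ then $\max|b_i|=o(\sigma)$, and so $F(t)=e^{-t^2/2}$. Thus $\Omega=\C$ unless $J$ is a half-line, when $\Omega$ may be an open half-plane. For $\zeta,\zeta'\in\Omega$ define
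\[
K(\zeta,\zeta'):=\int_JF(t)^2e^{-t(\zeta+\zeta')}dt,\qquad
\kappa(\zeta,\zeta'):=\int_J\!\int_J\sgn(t'-t)F(t)F(t')e^{-t\zeta-t'\zeta'}dt\,dt'.
\]

\begin{theorem}\label{t:local}
Assume \eqref{e:H} and \eqref{e:FJ}, fix $m\ge1$, and put $z_j=re^{\ii\theta+\varepsilon\zeta_j}$.
\begin{itemize}
\item[(i)] If $\theta=0$ then, for $\zeta_j\in\Omega\cap\C_+$,
\[
(r\varepsilon)^{2m}\rho_{(m)}(z_1,\dots,z_m)\to\prod_{j=1}^m\frac{(\bar\zeta_j-\zeta_j)\,h(2\re\zeta_j)}{4\pi}\;
\Pf\begin{bmatrix}\kappa(\zeta_j,\zeta_l)&\kappa(\zeta_j,\bar\zeta_l)\\ \kappa(\bar\zeta_j,\zeta_l)&\kappa(\bar\zeta_j,\bar\zeta_l)\end{bmatrix}_{j,l=1}^m.
\]
\item[(ii)] If $\theta=\theta_N\to\theta_*\in(0,\pi)$ then, for $\zeta_j\in\Omega$,
\[
(r\varepsilon)^{2m}\rho_{(m)}(z_1,\dots,z_m)\to\prod_{j=1}^m\frac{h(2\re\zeta_j)}{\pi}\;\det\big[K(\zeta_j,\bar\zeta_l)\big]_{j,l=1}^m .
\]
\end{itemize}
The convergence always holds in $L^1_{\rm loc}$. It is locally uniform if $m=1$, or if $F$ is not a polynomial times an exponential $e^{ct}$.
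\end{theorem}

The negative real axis is covered by the symmetry $\bG\mapsto-\bG$. The main examples are these.
\begin{itemize}
\item For $F(t)=e^{-t^2/2}$ and $J=\R$ we find $\kappa=2\pi e^{(\zeta^2+\zeta'^2)/2}\erf(\frac{\zeta-\zeta'}2)$. This is the real bulk limit of \cite{Kan}, and (ii) is the Ginibre process of density $1/2\pi$. With the same $F$, a half-line gives the edge limit of \cite{ABK} and a bounded interval the almost-circular limit of \cite{BC}. These are the three limits at regular points in \cite{BF}.
\item Fix $a_1,\dots,a_p$, let all other $a_i$ equal $1$, and take $r=r_{\rm out}$. Then $J$ is bounded and $F$ is a polynomial times an exponential. We obtain a Pfaffian counterpart of \cite{FS}, with the truncations of \cite{KL} corresponding to $a_1,\dots,a_p\to0$.
\item Add some values of order $\sqrt N$ to a bounded list with a non-degenerate limit law, and take $r=r_{\rm out}$. This produces $J=(0,\infty)$ and $F(t)=e^{-\alpha_0t^2/2}\prod_{j\ge1}(1+\alpha_jt)e^{-\alpha_jt}$, with any finite number of parameters $\alpha_j>0$ subject to $\alpha_0+\sum_{j\ge1}\alpha_j^2=1$.
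\end{itemize}
We are not aware of earlier occurrences of \eqref{e:exact}, or of the Pfaffian kernels with general $F$.

In the bulk of a non-degenerate annulus, no control of the extreme singular values is needed.

\begin{corollary}\label{c:bulk}
Suppose that $\frac1N\sum_i\delta_{a_i}$ converges weakly to a probability measure $\nu$ on $(0,\infty)$ that is not a point mass. For $(\int a^{-1}d\nu)^{-1}<r^2<\int a\,d\nu$, let $s_\nu(r)\in(0,1)$ solve \eqref{e:s} with the sum replaced by an integral against $\nu$. Put $\varrho(z):=-s_\nu'(|z|)/(\pi|z|)$ on this annulus and $\varrho:=0$ elsewhere. At every such radius Theorem \ref{t:local} applies with $F(t)=e^{-t^2/2}$ and $J=\R$. Moreover $\rho_{(1)}/N\to\varrho$ in $L^1(\C_+)$ and locally uniformly in the open half annulus, and the empirical measure of the eigenvalues in $\C_+$ converges weakly to $\varrho(z)\,d^2z$ in probability.
\end{corollary}

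The density $\varrho$ is that of Haagerup and Larsen \cite{HL}, folded onto $\C_+$. We state the edge result for the outer edge; the inner edge follows from $\bG\mapsto\bG^{-1}$.

\begin{corollary}\label{c:edge}
Take $r=r_{\rm out}$, so that $s=0$, $\gamma=1$ and $b_i=a_i/r^2-1$. Assume \eqref{e:H} and fix $\theta\in(0,\pi)$. Then $(r\varepsilon)^2\rho_{(1)}(re^{\ii\theta+\varepsilon\zeta})\to\frac1{4\pi}\erfc(\re\zeta)$ for all $\zeta\in\C$ if and only if $\sigma\to\infty$ and $\max_i|b_i|=o(\sigma)$.
\end{corollary}

Mays and Ponsaing \cite[Section 7]{MP} expected their global density to be universal, and called this a spherical annulus law. For the construction \eqref{e:induced} we have the following.

\begin{corollary}\label{c:sphere}
In \eqref{e:induced}, let the entries of $\bX$ and $\bW$ be independent copies of a fixed quaternion random variable with mean zero and finite variance, and suppose that both matrices have rank $N$ almost surely. If $L/N\to\ell\in[0,\infty)$ and $(n-N)/N\to\ell'\in[0,\infty)$, then the empirical measure of the eigenvalues in $\C_+$ converges weakly in probability to the measure with density
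\[
\frac2\pi\,\frac{1+\ell+\ell'}{(1+|z|^2)^2}\qquad\text{on}\qquad \frac{\ell}{1+\ell'}<|z|^2<\frac{1+\ell}{\ell'}.
\]
\end{corollary}

Skew-orthogonal polynomials play no part in the proofs. In Section \ref{s:corr} we split off $m$ eigenvalues, which leaves an average of $2m$ characteristic polynomials. This is the partial Schur method of \cite{EKS,FK}, in the geometric form used by Dedieu and Shub \cite{DS} for complex matrices. In Section \ref{s:char} the average over the symplectic group is evaluated, by zonal polynomials as in \cite{FR,SS} and by a duality of colour--flavour type \cite{Zir}; this gives Theorem \ref{t:exact}. Theorem \ref{t:local} is proved in Sections \ref{s:tilt} and \ref{s:lim}, and the corollaries in Section \ref{s:dens}.

\subsection{Some notational conventions}

Determinants and eigenvalues of quaternion matrices refer to the $2N\times2N$ complex representation, but the doubly degenerate eigenvalues of self-dual matrices are listed once. The dagger is the conjugate transpose, a bar is entrywise conjugation, $(x)_j$ is the rising factorial, and $\Delta(\zeta_1,\dots,\zeta_k):=\prod_{j<l}(\zeta_j-\zeta_l)$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Lebesgue measure on a space of matrices is the one defined by $\|\cdot\|_2$. The constants $c,C>0$ may change from line to line and do not depend on $N$.

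\section{Eigenvalue correlation functions}\label{s:corr}

We first describe how the singular values change when one eigenvalue is removed. Let $\ba$ be a positive list of length $M\ge2$. If $v$ is a uniform unit vector in $\mathbb H^M$, the weights $w_i=|v_i|^2$ have the Dirichlet distribution with all parameters $2$. Define a number $x$ and a list $\ba'$ by
\begin{equation}\label{e:step}
x=\sum_iw_ia_i,\qquad \prod_{l=1}^{M-1}(u+u'a_l')=\frac1x\sum_{i=1}^Mw_ia_i\prod_{l\ne i}(u+u'a_l)\quad\text{for all }u,u'.
\end{equation}
Thus $\ba'$ is the spectrum of the compression of $\bA$ to $(\bA^{1/2}v)^\perp$. It interlaces $\ba$, and almost surely has an entry strictly inside each gap, so for $M\ge3$ it is non-constant if $\ba$ is. Iterating with fresh weights gives a Markov chain $\ba^{(0)}=\ba,\ (x_1,\ba^{(1)}),\ (x_2,\ba^{(2)}),\dots$. Expectations containing $\delta(x_j-\cdot)$ are understood as integrals over the corresponding slice of the simplex of weights.

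For Dirichlet weights with integer parameters $\alpha_i\ge2$ of sum $\alpha$, and any non-constant real list, the density of $\sum w_ia_i$ at $x$ is
\begin{equation}\label{e:spline}
(\alpha-1)\sum_{v>x}\Res\frac{(v-x)^{\alpha-2}}{\prod_i(v-a_i)^{\alpha_i}}=\frac{\alpha-1}{2\pi}\int_\R\prod_i\big(1+\ii\tau(a_i-x)\big)^{-\alpha_i}d\tau .
\end{equation}
The first form is the Curry--Schoenberg spline \cite{CS}. For the second, write $w_i=\Gamma_i/\Gamma$ with independent gamma variables, whose sum $\Gamma$ is independent of the weights and has $\E\,\Gamma^{-1}=1/(\alpha-1)$, and compute the density of $\sum\Gamma_i(a_i-x)$ at $0$ by Fourier inversion.

For a list $\ba$ of length $M$ and $\bZ=\diag(z_1,\dots,z_k)$ put
\[
\Phi(\bZ;\ba):=\int_{Sp(M)}\prod_{l=1}^k\det\big(\1-z_l^{-1}\bU\bA^{1/2}\big)\,d\bU .
\]

\begin{proposition}\label{p:corr}
For $1\le m\le N-1$, $z_j=|z_j|e^{\ii\theta_j}\in\C_+$ and $\bZ=\diag(z_1,\dots,z_m,\bar z_1,\dots,\bar z_m)$,
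\begin{equation}\label{e:corr}
\rho_{(m)}(z_1,\dots,z_m)=\mathcal V\;\E\Big[\Phi(\bZ;\ba^{(m)})\prod_{j=1}^m\delta(x_j-|z_j|^2)\Big],
\end{equation}
where
\[
\mathcal V:=\prod_{j=1}^m\frac{4\sin^2\theta_j}\pi\prod_{j<l}\Big|1-\frac{z_l}{z_j}\Big|^2\Big|1-\frac{\bar z_l}{z_j}\Big|^2 .
\]
\end{proposition}

\begin{proof}
The discriminant of $\bG$ is real analytic on the connected group $Sp(N)$ and is non-zero for generic diagonal $\bU$. So almost surely the $2N$ eigenvalues are distinct. They are then non-real, and the conjugate pairs correspond bijectively to the fixed points of $\bG$ on $\mathbb{HP}^{N-1}$.

Apply the coarea formula on $Sp(N)\times\mathbb{HP}^{N-1}$ to the measure
\[
\delta(\bG[v],[v])\,\big|\det\nolimits_\R(\1-d\bG_{[v]})\big|\,d\bU\,d[v],
\]
where the delta function refers to the invariant probability measure $d[v]$. Integration over $[v]$ first gives the sum over fixed points. For given $v$, the map $\bU\mapsto\bG[v]$ is a submersion that carries Haar measure to $d[v]$. Integration over $\bU$ first therefore gives the conditional expectation given $\bG[v]=[v]$.

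Choose $\bO\in Sp(N)$ with first column $v$, and write $\bA^{1/2}\bO=\bO'\left[\begin{smallmatrix}\sqrt{x_1}&*\\0&\mathbf D\end{smallmatrix}\right]$ with $\bO'\in Sp(N)$. Then $\mathbf D\mathbf D^\dagger$ is the compression of $\bA$ to $(\bA^{1/2}v)^\perp$, with spectrum $\ba^{(1)}$. Under the conditioning, $\bO^\dagger\bU\bO'=\diag(\omega,\bU')$ is Haar distributed on $Sp(1)\times Sp(N-1)$, and
\[
\bO^\dagger\bG\bO=\begin{bmatrix}\lambda&*\\0&\bG'\end{bmatrix},\qquad \lambda=\omega\sqrt{x_1},\quad \bG'=\bU'\mathbf D .
\]
The quaternion $\lambda$ is conjugate to $z=\sqrt{x_1}e^{\ii\theta}$, where $\theta$ has density $\frac2\pi\sin^2\theta$ on $(0,\pi)$. The differential at the fixed point is $\xi\mapsto\bG'\xi\lambda^{-1}$ on $\mathbb H^{N-1}$. It becomes complex linear after conjugating $\lambda$ to $z$, so the Jacobian is $|\det(\1-\bG'/z)|^2$. Hence, for measurable $f\ge0$,
\[
\E\sum_jf\big(z_j;\{z_l\}_{l\ne j}\big)=\E\Big[f\big(z;\{z'_l\}\big)\prod_l|1-z_l'/z|^2\,|1-\bar z_l'/z|^2\Big],
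\]
where the $z_l'$ are the eigenvalues of $\bG'$ in $\C_+$. Given $v$ and $\omega$, these have the law of the ensemble with list $\ba^{(1)}$. Apply the identity $m$ times and use $dx\,d\theta=2\,d^2z$.
\end{proof}

\section{Averages over the symplectic group}\label{s:char}

\subsection{The eigenvalue density}

Let $s_\lambda$ and $P^{(\alpha)}_\lambda$ be the Schur and monic Jack polynomials. We use three facts from \cite[VI.10, VII.6]{Mac}. The first is the dual Cauchy identity $\prod_{j,i}(1+u_ja_i)=\sum_\lambda P^{(\alpha)}_\lambda(u)P^{(1/\alpha)}_{\lambda'}(\ba)$. The second is that $\int_{Sp(M)}s_\lambda(\bU\bA^{1/2})\,d\bU$ vanishes unless $\lambda=(\mu_1,\mu_1,\mu_2,\mu_2,\dots)$, when it equals $P_\mu^{(1/2)}(\ba)/P_\mu^{(1/2)}(1^M)$. The third is the principal specialization, which for two columns of lengths $p\ge q$ and $d=p-q$ reads
\begin{equation}\label{e:spec}
P^{(1/2)}_{(p,q)'}(1^{N-1})=\frac{(N-p)_p\,(N-q+\frac12)_q}{q!\,d!\,(d+\frac32)_q}.
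\end{equation}

\begin{proof}[Proof of Theorem \ref{t:exact}]
The first fact with $\alpha=1$, followed by the second, gives
\begin{equation}\label{e:two}
\Phi(\diag(z,\bar z);\ba^{(1)})=\sum_{0\le q\le p\le N-1}\frac{\sin((2p-2q+1)\theta)}{|z|^{2(p+q)}\sin\theta}\;\frac{P^{(1/2)}_{(p,q)'}(\ba^{(1)})}{P^{(1/2)}_{(p,q)'}(1^{N-1})},
\end{equation}
the first fraction being $s_{(2p,2q)}(1/z,1/\bar z)$. In two variables $P^{(2)}_{(p,q)}(ue^{\ii\phi},ue^{-\ii\phi})=u^{p+q}\mathcal P_d(\phi)$, where $\mathcal P_d$ is the Legendre polynomial in $\cos\phi$, scaled so that $e^{\ii d\phi}$ has coefficient $1$. By the Chebyshev--Legendre connection formula, the coefficient of $\mathcal P_d$ in $2\cos((d+2j)\phi)$ is
\[
\lambda_{d,j}=\frac{(d+2j)(d+j-1)!\,(-\frac12)_j}{d!\,j!\,(d+\frac32)_j}\qquad(d+j>0).
\]
Set $\lambda_{0,0}=1$. Comparing coefficients in the dual Cauchy identity with $\alpha=2$ yields $P^{(1/2)}_{(p,q)'}=\sum_{j=0}^q\lambda_{d,j}e_{p+j}e_{q-j}$. By \eqref{e:spec}, the second fraction in \eqref{e:two} is therefore $\sum_jc_{p,q,j}\,e_{p+j}(\ba^{(1)})e_{q-j}(\ba^{(1)})$.

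By \eqref{e:step} we have $e_p(\ba^{(1)})=x_1^{-1}\sum_iw_ia_ie_p^{(i)}$. Multiplying the Dirichlet density by $w_iw_l$ raises its $i$th and its $l$th parameter by one, and produces the factor $(2+\delta_{il})/(N(2N+1))$. So \eqref{e:spline} with $\alpha=2N+2$ gives
\[
\E\big[e_p(\ba^{(1)})e_q(\ba^{(1)})\,\delta(x_1-x)\big]=\frac{S_{p,q}(x)}{Nx^2}.
\]
Substitution in \eqref{e:corr} with $m=1$ gives \eqref{e:exact}.
\end{proof}

\subsection{A dual integral}

For asymptotics we need an integral whose dimension does not grow with $N$. On complex symmetric $k\times k$ matrices define the probability measures
\begin{equation}\label{e:mu}
d\mu_M(\bQ):=c_M\det(\1+\cQ\bQ)^{-M-k-1}d\bQ,\qquad c_M\sim(M/\pi)^{k(k+1)/2}\quad(M\to\infty).
\end{equation}
The graphs of these matrices form a dense chart of the Grassmannian of Lagrangian subspaces of $\C^{2k}$, and $\mu_0$ is its $Sp(k)$-invariant measure. The principal angles $\phi_l$ between the graphs of $\bQ$ and $\bE$ satisfy
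\begin{equation}\label{e:angles}
\begin{split}
\prod_l\cos^2\phi_l&=\frac{|\det(\1+\bar\bE\bQ)|^2}{\det(\1+\bar\bE\bE)\det(\1+\cQ\bQ)},\\
\sum_l\sin^2\phi_l&=\big\|(\1+\bE\bar\bE)^{-1/2}(\bQ-\bE)(\1+\cQ\bQ)^{-1/2}\big\|_2^2 .
\end{split}
\end{equation}
Dualities of the following kind are known, see \cite{Zir} and \cite[Section 3.5]{SS}. We include the coherent state proof to fix the normalization.

\begin{proposition}\label{p:dual}
For a positive list $\ba$ of length $M$,
\[
\Phi(\bZ;\ba)=\int\prod_{i=1}^M\det\big(\1+a_i\cQ\bZ^{-1}\bQ\bZ^{-1}\big)\,d\mu_M(\bQ).
\]
\end{proposition}

\begin{proof}
After $\bU\mapsto-\bU$, the left side is the trace of $P(\bA^{1/2}\otimes\bZ^{-1})$ on the exterior algebra of $\C^{2M}\otimes\C^k$, where $P$ is the orthogonal projection onto the $Sp(M)$-invariants. By the first fundamental theorem for the symplectic group, the invariants are generated in degree two. They are therefore spanned by the vectors $\varphi_\bQ=\exp\sum_{i,j,l}Q_{jl}\,e_{2i-1,j}\wedge e_{2i,l}$ with $\bQ$ symmetric. The Cauchy--Binet formula gives
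\[
\langle\varphi_\bE,(\bA^{1/2}\otimes\bZ^{-1})\varphi_\bQ\rangle=\prod_i\det(\1+a_i\bar\bE\bZ^{-1}\bQ\bZ^{-1}).
\]
It remains to see that $P=\int\varphi_\bQ\varphi_\bQ^\dagger\,d\mu_M$. Since $\varphi_\bE$ is holomorphic in $\bE$, it suffices by polarization to check that $\int|\langle\varphi_\bE,\varphi_\bQ\rangle|^2d\mu_M(\bQ)/\langle\varphi_\bE,\varphi_\bE\rangle=1$. By \eqref{e:angles} this ratio is a constant times $\int\prod_l\cos^{2M}\phi_l\,d\mu_0$. It is independent of $\bE$ by transitivity, and equals $1$ at $\bE=0$.
\end{proof}

\section{Limits of the reduced singular values}\label{s:tilt}

In this section and the next we assume \eqref{e:H} and \eqref{e:FJ}. By scaling we take $r=1$. The map $\bG\mapsto\bG^{-1}$ sends $(s,b_i,\zeta_j)$ to $(1-s,-b_i,-\bar\zeta_j)$ and preserves the statement of Theorem \ref{t:local}. Passing to subsequences, we may thus suppose that $s\le\frac12$, that $s$ converges, and that $\gamma\to\gamma_*\in(0,1]$. Then $s\sigma^2\le2N$. Since $s(1-s)\sigma=(1-\gamma)N/\sigma$,
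\begin{equation}\label{e:dich}
\gamma_*<1\quad\Longrightarrow\quad J=\R,\quad F(t)=e^{-t^2/2},\quad h(y)=e^{-y^2/4}/\sqrt{4\pi}.
\end{equation}
For $a>0$ put
\[
\chi(a):=1-s+sa,\qquad b(a):=\frac{a-1}{\chi(a)},\qquad g(a):=\frac a{\chi(a)^2}=1+(1-2s)b-s(1-s)b^2 .
\]
Note that $b\ge-2$, $s|b|\le1$ and $0<g\le1+|b|$. Along the chain of Section \ref{s:corr} write $b_i^{(j)}=b(a_i^{(j)})$ and
\[
\Pi_j:=\prod_i\chi(a_i^{(j)}),\qquad F^{(j)}(t):=\prod_i\big(1+tb_i^{(j)}/\sigma\big),\qquad \xi_j:=\frac{2N}{\sigma}\,b(x_j).
\]

In the bulk, the event $x_j\approx1$ is exponentially unlikely, so we change the measure. At step $j$, abbreviate $a_i=a_i^{(j-1)}$, $b_i=b(a_i)$, $g_i=g(a_i)$ and $M=N-j+1$. The weights $\tilde w_i:=w_i\chi(a_i)/\chi(x_j)$ sum to $1$ and satisfy $\sum\tilde w_ib_i=b(x_j)$. By the gamma representation, their law has density $\Pi_{j-1}^{-2}\chi(x_j)^{2M}$ with respect to the Dirichlet law. Let $\tE$ denote expectation for the chain in which the $\tilde w_i$ themselves are Dirichlet with parameters $2$. Taking $u'=s+t/\sigma=1-u$ in \eqref{e:step} gives
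\begin{equation}\label{e:tstep}
\frac{\Pi_j}{\Pi_{j-1}}=\frac{\chi(x_j)}{x_j}\,\mathcal D,\qquad F^{(j)}(t)=\frac1{\mathcal D}\sum_i\tilde w_ig_i\prod_{l\ne i}\Big(1+\frac{tb_l}\sigma\Big),\qquad \mathcal D:=\sum_i\tilde w_ig_i .
\end{equation}
As $\mathcal D\le1+|b(x_j)|$, the ratio $\Pi_j/\Pi_{j-1}$ is bounded when $\xi_j$ is. The second formula shows that the $b_i^{(j)}$ are the eigenvalues of a compression of $\diag(b_i^{(j-1)})$ to a hyperplane. So for every realization, $j\le m$ and large $N$,
\begin{equation}\label{e:det}
\Big|\sum_ib_i^{(j)}\Big|\le m\sigma,\qquad \sum_i(b_i^{(j)})^2\le\sigma^2,\qquad \sum_ig(a_i^{(j)})\ge cN,
\end{equation}
and consequently
\begin{equation}\label{e:small}
\frac1{N\sigma}\sum_ig(a_i^{(j)})\,|b_i^{(j)}|\le N^{-1/2}+\frac\sigma N\to0 .
\end{equation}

\begin{proposition}\label{p:dom}
For a compact interval $I\subset\Omega\cap\R$, large $N$ and every realization,
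\[
F^{(m)}(t)e^{-\eta t}\le Ce^{-c|t|}\qquad(t\in\bar J_N,\ \eta\in I).
\]
\end{proposition}

\begin{proof}
By \eqref{e:det}, $F^{(m)}(t)\le e^{m|t|+t^2/2}$, which covers bounded $t$. Suppose $J$ is unbounded above, so that $\sigma\to\infty$. Since $F$ is log-concave and $\min I\in\Omega$, there are $t_0,c>0$ with $\log F(t_0)<t_0(\min I-2c)$. From \eqref{e:tstep} and $b\ge-2$ we get $F^{(m)}(t_0)\le(1-2t_0/\sigma)^{-m}F_N(t_0)$. The function $\log F^{(m)}$ is concave on $\bar J_N$ and vanishes at $0$, so $\log F^{(m)}(t)\le t(\min I-c)$ for $t\ge t_0$. If $J$ is unbounded below, argue in the same way with $b\le1/s=o(\sigma)$.
\end{proof}

\begin{proposition}\label{p:chain}
There are events $\mathcal G_N$ on which, uniformly, $F^{(m)}\to F$ on compact sets and $\Pi_j/\Pi_{j-1}\to\gamma_*$ for $j\le m$, and such that
\[
\tE\Big[1_{\mathcal G_N}\prod_{j=1}^m\delta(\xi_j-y_j)\Big]\to\prod_{j=1}^mh(y_j),\qquad \tE\Big[1_{\mathcal G_N^c}\prod_{j=1}^m\delta(\xi_j-y_j)\Big]\to0
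\]
in $L^1_{\rm loc}(\R^m)$. The convergence is locally uniform in the cases named in Theorem \ref{t:local}.
\end{proposition}

\begin{proof}
Consider one step, started from any sequence of realizations with $F^{(j-1)}\to F$. As $F'(0)=0$ and $F''(0)=-1$, we have $\sum b_i=o(\sigma)$ and $\sum b_i^2\sim\sigma^2$. Hence $\frac1M\sum g_i\to\gamma_*$, while $\max g_i=o(N)$. By \eqref{e:spline} the density of $\xi_j$ at $y$ is
\begin{equation}\label{e:four}
\frac{2M-1}{4\pi N}\int_\R\prod_i\Big(1+\ii\tau\Big(\frac{b_i}\sigma-\frac y{2N}\Big)\Big)^{-2}d\tau .
\end{equation}
The integrand tends to $e^{\ii\tau y}F(\ii\tau)^{-2}$, and its modulus is at most $(1+\tau^2\sum_i(b_i/\sigma-y/2N)^2)^{-1}$. So the density tends to $h(y)$ locally uniformly.

Inserting $\tilde w_i$ or $\tilde w_i\tilde w_l$ in the expectation multiplies \eqref{e:four} by $1+O(1/N)$ times the mean of the inserted variable, and adds one or two factors $(1+\ii\tau(b_i/\sigma-y/2N))^{-1}$ to the integrand. Each such factor has modulus at most $1$ and differs from $1$ by at most $|\tau|(|b_i|/\sigma+O(1/N))$. By \eqref{e:small} and dominated convergence,
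\[
\tE[\mathcal D^p\delta(\xi_j-y)]\to\gamma_*^p\,h(y)\quad(p=0,1,2),\qquad \tE[\mathcal E\,\delta(\xi_j-y)]\to0,\qquad \mathcal E:=\sum_i\tilde w_ig_i\frac{|b_i|}\sigma ,
\]
locally uniformly in $y$. In particular $\tE[(\mathcal D-\gamma_*)^2\delta(\xi_j-y)]\to0$. By \eqref{e:tstep} and \eqref{e:det}, $|F^{(j)}-F^{(j-1)}|\le C\mathcal E/\mathcal D$ on compact sets, and $\Pi_j/\Pi_{j-1}\sim\mathcal D$ for bounded $\xi_j$.

Fix a metric for locally uniform convergence and a compact range for $y$. Say that step $j$ fails if $F^{(j)}$ is not within $\epsilon_j$ of $F$, or $\Pi_j/\Pi_{j-1}$ is not within $\epsilon_j$ of $\gamma_*$. The starting sequence above was arbitrary. So for each $\epsilon_j>0$ there is $\epsilon_{j-1}\in(0,\epsilon_j)$ with the following property for large $N$: if $F^{(j-1)}$ is within $\epsilon_{j-1}$ of $F$, then the conditional density of $\xi_j$ is within $\epsilon_j$ of $h$, and failure contributes at most $\epsilon_j$ to it. Choose the tolerances backwards from $\epsilon_m$, and let $\mathcal G_N$ be the event that no step fails. Its density is within $C\epsilon_m$ of $\prod h(y_j)$. A first failure at step $j$ has density at most $C\epsilon_m$ in $(y_1,\dots,y_j)$, and the later conditional densities integrate to $1$. Letting $\epsilon_m\to0$ and enlarging the range of $y$, slowly with $N$, proves convergence in $L^1_{\rm loc}$.

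The convergence is locally uniform if the later conditional densities are bounded for all realizations, a condition that is void for $m=1$. By \eqref{e:four} and \eqref{e:det} it suffices that $\sum_i(b_i^{(j)})^2\ge c\sigma^2$ for $j<m$. By interlacing, this sum is at least $\sigma^2$ minus the $2m$ largest of the $(b_i^{(0)})^2$. If that difference is $o(\sigma^2)$ along a subsequence, then $F$ is a polynomial times an exponential.
\end{proof}

\section{Limiting correlation functions}\label{s:lim}

Let $k=2m$ and $M=N-m$, and write $a_i,b_i,g_i$ for the entries belonging to $\ba^{(m)}$. For a diagonal matrix $\eta$ with entries in $\Omega$, define the holomorphic function
\[
\Psi_N(\eta):=\Pi_m^{-k}\,e^{s\sigma\Tr\eta}\,\Phi(\bZ;\ba^{(m)}),\qquad \bZ=\bZ_0\,e^{\sigma\eta/2N},\quad \bZ_0=\diag(e^{\ii\theta}\1_m,e^{-\ii\theta}\1_m).
\]
Write $\bZ=\Lambda\Theta$ with $\Lambda$ positive and $\Theta$ unitary, and put
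\[
\bE:=\Theta\bQ\Theta,\qquad \bT:=\cQ\bQ(\1+\cQ\bQ)^{-1},\qquad \bt:=\sigma(\bT-s).
\]
An eigenvalue $v$ of $\cQ\bQ$ corresponds to an eigenvalue $t=\sigma(v/(1+v)-s)\in\bar J_N$ of $\bt$, and
\begin{equation}\label{e:av}
1+av=\chi(a)\,(1+v)\,(1+tb(a)/\sigma).
\end{equation}
The substitution $\bQ\mapsto\Lambda^{1/2}\bQ\Lambda^{1/2}$ in Proposition \ref{p:dual} therefore gives
\begin{equation}\label{e:Psi}
\Psi_N(\eta)=e^{\ii s\sigma\Tr\im\eta}\,c_M\int\det F^{(m)}(\bt)\,R(\bQ)\,W(\bQ)\,\frac{d\bQ}{\det(\1+\cQ\bQ)^{k+1}},
\end{equation}
where
\begin{gather*}
R:=\prod_i\frac{\det(\1+a_i\bar\bE\bQ)}{\det(\1+a_i\cQ\bQ)},\qquad W:=(\det\Lambda)^{k+1}e^{s\sigma\Tr\re\eta-(M+k+1)\psi},\\
\psi:=\log\frac{\det(\1+\Lambda\cQ\Lambda\bQ)}{\det(\1+\cQ\bQ)} .
\end{gather*}
The matrices $\bE$ and $\bQ$ have the same singular values, so $|R|\le1$ by \eqref{e:angles}.

By the Cauchy--Binet formula, $\psi$ is, as a function of $\lambda:=\log\Lambda=\sigma\re\eta/2N$, the cumulant generating function of a random vector in $\{0,1,2\}^k$. This vector is non-zero with probability $1-\det(\1-\bT)\le\Tr\bT$. Thus $\psi$ is convex, $|\psi|\le2k\|\lambda\|$, and differentiating twice gives
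\[
\psi=2\Tr\lambda\bT+\Tr\big(\lambda\bT\lambda(\1-\bT)\big)+\Tr(\lambda\mathbf S^\dagger\lambda\mathbf S)+O(\|\lambda\|^3\Tr\bT),\qquad \mathbf S=\bV\sqrt{\bT(\1-\bT)},
\]
where $\bV$ is the unitary polar factor of $\bQ$. Convexity implies $W\le Ce^{-\Tr(\bt\re\eta)}$. Evaluating this trace in an eigenbasis of $\bt$ and using Proposition \ref{p:dom}, we obtain
\begin{equation}\label{e:Wb}
\det F^{(m)}(\bt)\,W\le Ce^{-c\|\bt\|}
\end{equation}
for all $\bQ$ and all realizations, locally uniformly in $\eta$. Now let $\eta$ be real and $\bt$ bounded. The eigenvalues of $\bT$ are then $s+O(1/\sigma)$, and the product of any two singular values of $\mathbf S$ is $s(1-s)+O(1/\sigma)$. Since $s\sigma^2\le2N$, all the resulting errors in $N\psi$ are $O(\sigma/N)$, and
\begin{equation}\label{e:Wl}
W=\exp\Big(-\Tr\eta\bt-\frac{1-\gamma_*}8\Tr(\eta+\bV^\dagger\eta\bV)^2+o(1)\Big).
\end{equation}

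In the next two propositions $\zeta:=\sqrt{\gamma_*}\,\eta$, and the arrow $\rightrightarrows$ stands for two assertions. First, the left side is locally bounded on $\Omega^k$, uniformly in large $N$ and in the realization. Second, it converges locally uniformly along any sequence of realizations with $F^{(m)}\to F$. Given the first, Vitali's theorem reduces the second to pointwise convergence for real $\eta$.

\subsection{Near the real line}

\begin{proposition}\label{p:real}
If $\theta=0$, then
\[
\Big(\frac\sigma{2N}\Big)^{m(2m+1)}\Psi_N(\eta)\rightrightarrows\frac{\Pf[\kappa(\zeta_j,\zeta_l)]_{j,l=1}^{2m}}{4^m\,\Delta(\zeta_1,\dots,\zeta_{2m})}.
\]
\end{proposition}

\begin{proof}
In the Takagi decomposition $\bQ=\bar\bO\diag(\sqrt{v_l})\bO^\dagger$, with $\bO\in U(k)$, we have $d\bQ=C_k|\Delta(v)|\,dv\,d\bO$. Hence
\[
\frac{d\bQ}{\det(\1+\cQ\bQ)^{k+1}}=C_k\,\sigma^{-m(2m+1)}|\Delta(t)|\,dt\,d\bO,\qquad \bt=\bO\diag(t)\bO^\dagger,\quad \bV=\bar\bO\bO^\dagger .
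\]
Local boundedness follows from \eqref{e:mu}, \eqref{e:Wb} and $|R|\le1$. For real $\eta$ we have $R=1$. By \eqref{e:Wl} and dominated convergence, $(\sigma/N)^{m(2m+1)}\Psi_N(\eta)$ tends to
\[
I_{\gamma_*}(\eta):=\frac{C_k}{\pi^{m(2m+1)}}\int_{J^k}\int_{U(k)}|\Delta(t)|\prod_lF(t_l)\;e^{-\Tr\Xi\diag(t)-\frac{1-\gamma_*}2\Tr\Xi^2}\,d\bO\,dt,
\]
where $\Xi$ is the entrywise real part of $\bO^\dagger\eta\bO$.

Suppose $\gamma_*<1$, so that \eqref{e:dich} applies. Multiplying $\bO$ on the right by a real orthogonal matrix conjugates $\Xi$. The $t$ integral may therefore be replaced by a Gaussian integral over real symmetric matrices. The result is $\int e^{\gamma_*\Tr\Xi^2/2}d\bO$ times a constant that depends only on $k$. So in all cases $I_{\gamma_*}(\eta)=I_1(\zeta)$.

By the Harish-Chandra--Itzykson--Zuber formula, the $\bO$ integral in $I_1(\zeta)$ is proportional to $\det[e^{-\zeta_jt_l}]/(\Delta(\zeta)\Delta(t))$. De Bruijn's formula \cite{dB} then shows that $I_1(\zeta)$ is $\Pf[\kappa(\zeta_j,\zeta_l)]/\Delta(\zeta)$ times a constant independent of $F$ and $J$. To find the constant, take $F=1$, $J=(0,\infty)$ and $\zeta_j>0$. Then
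\[
I_1(\zeta)=\frac1{\pi^{m(2m+1)}}\int e^{-\Tr\zeta\cQ\bQ}d\bQ=\prod_j\frac1{\zeta_j}\prod_{j<l}\frac2{\zeta_j+\zeta_l},\qquad \kappa(\zeta_j,\zeta_l)=\frac1{\zeta_j\zeta_l}\,\frac{\zeta_j-\zeta_l}{\zeta_j+\zeta_l}.
\]
By Schur's Pfaffian identity the constant is $2^{m(2m-1)}$.
\end{proof}

\subsection{Away from the real line}

Here the factor $R$ concentrates the integral on block off-diagonal matrices.

\begin{proposition}\label{p:complex}
If $\theta\to\theta_*\in(0,\pi)$, then
\[
\Big(\frac\sigma{2N}\Big)^{m^2}\Psi_N(\eta)\rightrightarrows(4\gamma_*\sin^2\theta_*)^{-m(m+1)/2}\frac{\det[K(\zeta_j,\zeta_{m+l})]_{j,l=1}^m}{\Delta(\zeta_1,\dots,\zeta_m)\Delta(\zeta_{m+1},\dots,\zeta_{2m})}.
\]
\end{proposition}

\begin{proof}
By \eqref{e:mu}, we must study the integral in \eqref{e:Psi} multiplied by $\sigma^{m^2}N^{m(m+1)}$.

\emph{Step 1: a global bound.} Apply \eqref{e:angles} to $\sqrt{a_i}\bQ$ and $\sqrt{a_i}\bE$. By \eqref{e:av} and $|b_i|\le\sigma$, the sum of squared sines for this pair is at least $g_i(1+\|\bt\|)^{-2}$ times the sum for the pair $\bQ,\bE$. The graph of $\bE$ is the image of the graph of $\bQ$ under the diagonal matrix $\Sigma=\diag(\Theta^{-1},\Theta)$. So the latter sum equals $\frac12\sum_{j,l}|P_{jl}|^2|\Sigma_j-\Sigma_l|^2$, where $P$ projects onto the graph of $\bQ$. For large $N$ this is at least half of its value at $\Sigma_*:=\lim\Sigma$.

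An isometry of a compact Riemannian manifold moves each point by at least a constant times its distance from the fixed set. Let $D(\bQ)$ be the distance of the graph of $\bQ$ from the fixed set of $\Sigma_*$ in the Lagrangian Grassmannian. From $\cos\phi\le e^{-\frac12\sin^2\phi}$ and \eqref{e:det} we get $|R|\le\exp(-cND^2/(1+\|\bt\|)^2)$. Together with \eqref{e:Wb} this yields
\begin{equation}\label{e:glob}
\big|\det F^{(m)}(\bt)\,R\,W\big|\le C\exp\big(-c\|\bt\|-c(ND^2)^{1/3}\big).
\end{equation}

\emph{Step 2: large $\bQ$.} The matrix $\Sigma_*$ has two eigenspaces, both isotropic and of dimension $2m$. A fixed Lagrangian subspace is the sum of an arbitrary subspace of the first and its annihilator in the second. The components of the fixed set are thus the Grassmannians of $j$-planes in $\C^{2m}$, $0\le j\le2m$. Their real codimension is at least $2m(m+1)$, with equality only for $j=m$. Write
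\[
\bQ=\bQ_0+N^{-1/2}\bH,\qquad \bQ_0=\begin{bmatrix}0&\bB\\ \bB^T&0\end{bmatrix},\qquad \bH=\begin{bmatrix}\bH'&0\\0&\bH''\end{bmatrix}.
\]
The fixed points in our chart are the matrices $\bQ_0$, and they fill the component $j=m$ up to a null set.

Let $C_0\ge2$. On $\|\bQ\|\ge C_0$ we have $\|\bt\|\ge3\sigma/10$, so $\sigma^{m^2}e^{-c\|\bt\|}$ is bounded. Integrate \eqref{e:glob} in tubular coordinates around the fixed set. The upper limit of the normalized contribution of $\|\bQ\|\ge C_0$ is then at most a constant times the volume of the part of the component $j=m$ outside $\{\|\bQ_0\|<C_0\}$. This volume tends to $0$ as $C_0\to\infty$.

\emph{Step 3: a majorant on $\|\bQ\|\le C_0$.} Here $ND^2\ge c\|\bH\|^2$, and $\sigma^2\|\bQ\|^2\le C(s\sigma^2+\sigma\|\bt\|)\le CN(1+\|\bt\|)$. If $\bt_0$ denotes the value of $\bt$ at $\bQ_0$, then
\[
\|\bt_0\|\le\|\bt\|+C\sigma\big(N^{-1/2}\|\bQ\|\|\bH\|+N^{-1}\|\bH\|^2\big)\le C(1+\|\bt\|+\|\bH\|^2).
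\]
So \eqref{e:glob} is at most $C\exp(-c(\|\bt_0\|+\|\bH\|^2)^{1/3})$. Put $\bB=\bar\bO_1\diag(\sqrt{v_j})\bO_2^\dagger$ with $\bO_1,\bO_2\in U(m)$, so that $d\bB=C_m'\Delta(v)^2dv\,d\bO_1d\bO_2$, and let $t_j$ correspond to $v_j$. Then
\begin{equation}\label{e:jac}
d\bQ=\frac{2^{m^2}}{N^{m(m+1)}}\,d\bB\,d\bH,\qquad \frac{d\bB}{\prod_j(1+v_j)^{2m}}=C_m'\,\sigma^{-m^2}\Delta(t)^2\,dt\,d\bO_1d\bO_2 .
\end{equation}
Our bound is integrable in the variables $(t,\bO_1,\bO_2,\bH)$. With Step 2 this proves local boundedness, and it allows dominated convergence followed by $C_0\to\infty$.

\emph{Step 4: the pointwise limit.} Let $\eta$ be real, and fix $t_j\in J$, $\bO_1,\bO_2$ and $\bH$. Then the $v_j$ have finite limits. The function $\psi$ is smooth in $(\lambda,\bQ)$, even in $\bH$, and zero at $\lambda=0$. So $N(\psi(\bQ)-\psi(\bQ_0))=O(\|\lambda\|)$, and we may evaluate $W$ at $\bQ_0$ by \eqref{e:Wl}. This gives
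\[
W\to\exp\Big(-\Tr\Xi\diag(t)-\frac{1-\gamma_*}4\Tr\Xi^2\Big),\qquad \Xi:=\bO_1^\dagger\eta'\bO_1+\bO_2^T\eta''\bar\bO_2,
\]
where $\eta=\diag(\eta',\eta'')$. The remaining factor is
\begin{equation}\label{e:rest}
\det F^{(m)}(\bt)\,R=\Pi_m^{-k}\prod_i\frac{\det(\1+a_i\bar\bE\bQ)}{\det(\1+\cQ\bQ)},
\end{equation}
which at $\bH=0$ equals $\prod_jF^{(m)}(t_j)^2$. It is invariant under block diagonal unitary congruences, so after rotating $\bH$ we may take $\bB=\diag(\sqrt{v_j})$.

Since $t_j$ is interior to $J$, we have $1+t_jb_i/\sigma\ge c$. Hence $a_i/(1+a_iv_j)\le C(1+|b_i|)=o(N)$, by \eqref{e:av} and $a/\chi(a)=1+(1-s)b$. With $\omega=e^{-2\ii\theta}$, expansion of the logarithm to second order gives
\begin{align*}
\log\frac{\det(\1+a_i\bar\bE\bQ)}{\prod_j(1+a_iv_j)^2}
&=\frac{a_i}N\sum_{j,l=1}^m\frac{\omega|H'_{jl}|^2+\bar\omega|H''_{jl}|^2-2a_i\sqrt{v_jv_l}\,\re(H'_{jl}H''_{jl})}{(1+a_iv_j)(1+a_iv_l)}\\
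&\qquad+O\Big(\Big(\frac{1+|b_i|}N\Big)^{3/2}\Big).
\end{align*}
The errors sum to $o(1)$, because $b_i\ge-2$ and \eqref{e:det} imply $\sum|b_i|=O(N)$. The denominator in \eqref{e:rest} has the same expansion with $a_i=\omega=1$. By \eqref{e:av}, the coefficients that survive are $(1+v_j)^{-1}(1+v_l)^{-1}$ times
\begin{gather*}
\frac1N\sum_i\frac{g_i}{(1+t_jb_i/\sigma)(1+t_lb_i/\sigma)}\to\gamma_*,\\
\frac{\sqrt{v_jv_l}}N\sum_i\Big(\frac{(1+(1-s)b_i)^2}{(1+t_jb_i/\sigma)(1+t_lb_i/\sigma)}-1\Big)\to1-\gamma_* .
\end{gather*}
In both sums the reciprocal of the denominator is $1+O(|b_i|/\sigma)$. The first limit then follows from \eqref{e:small}. For the second, use $\sqrt{v_jv_l}=s/(1-s)+O(1/\sigma)$, $\sum b_i^2\sim\sigma^2$ and $(s+1/\sigma)|b_i|\le2$; the main term is $s(1-s)\sigma^2/N$ and the rest is $o(1)$. Thus \eqref{e:rest} tends to $e^{-q(\bH)}\prod_jF(t_j)^2$, where, with $v_j$ and $\omega$ at their limits,
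\[
q(\bH)=\sum_{j,l}\frac{(1-\gamma_*\omega)|H'_{jl}|^2+(1-\gamma_*\bar\omega)|H''_{jl}|^2+2(1-\gamma_*)\re(H'_{jl}H''_{jl})}{(1+v_j)(1+v_l)} .
\]

\emph{Step 5: evaluation.} The real part of $q$ is positive definite, and $|1-\gamma_*\omega|^2-(1-\gamma_*)^2=4\gamma_*\sin^2\theta_*$. Hence
\[
\int e^{-q(\bH)}d\bH=\Big(\frac{\pi^2}{4\gamma_*\sin^2\theta_*}\Big)^{m(m+1)/2}\prod_j(1+v_j)^{2m+2}.
\]
The last product combines with $\det(\1+\cQ_0\bQ_0)^{-k-1}$ to give the weight in \eqref{e:jac}. So the required limit is $(4\gamma_*\sin^2\theta_*)^{-m(m+1)/2}I'_{\gamma_*}(\eta)$, with
\[
I'_{\gamma_*}(\eta):=\frac{C_m'}{\pi^{m^2}}\int_{J^m}\iint\Delta(t)^2\prod_jF(t_j)^2\,e^{-\Tr\Xi\diag(t)-\frac{1-\gamma_*}4\Tr\Xi^2}\,d\bO_1d\bO_2\,dt .
\]
The map $(\bO_1,\bO_2)\mapsto(\bO_1\bO,\bO_2\bar\bO)$ conjugates $\Xi$ by $\bO\in U(m)$. When $\gamma_*<1$, a Gaussian integral over Hermitian matrices therefore leaves the average of $e^{\gamma_*\Tr\Xi^2/4}$. As before, $I'_{\gamma_*}(\eta)=I'_1(\zeta)$ in all cases. Two Harish-Chandra--Itzykson--Zuber integrals and Andr\'eief's identity show that $I_1'(\zeta)$ is a universal constant times the ratio in the statement. For $F=1$ and $J=(0,\infty)$, $I_1'$ is a Gaussian integral over $\bB$ with value $\prod_{j,l}(\zeta_j+\zeta_{m+l})^{-1}$. By Cauchy's determinant the constant is $1$.
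\end{proof}

\subsection{Proof of Theorem \ref{t:local}}

Put $\eta_j=\zeta_j/\sqrt\gamma$, $\eta_{m+j}=\bar\eta_j$ and $y_j=2Nb(|z_j|^2)/\sigma$. In \eqref{e:corr} we pass to $\tE$ and use $b'=\chi^{-2}$, obtaining
\[
\rho_{(m)}=\mathcal V\Big(\frac{2N}\sigma\Big)^m\prod_{j=1}^m\frac{\chi(|z_j|^2)^{2(N-j)}}{e^{2s\sigma\re\eta_j}}\;\tE\Big[\Psi_N(\eta)\prod_{j=1}^m\Big(\frac{\Pi_m}{\Pi_{j-1}}\Big)^2\delta(\xi_j-y_j)\Big].
\]
We have $|z_j|^2=e^{\sigma\re\eta_j/N}$ and $\log\chi(e^u)=su+\frac12s(1-s)u^2+O(s|u|^3)$. So the $j$th factor before the expectation is $e^{(1-\gamma_*)(\re\eta_j)^2+o(1)}$, and $y_j=2\re\eta_j+o(1)$. By \eqref{e:dich}, this factor times $h(y_j)$ tends to $h(2\re\zeta_j)$.

The normalized $\Psi_N$ and the ratios $\Pi_m/\Pi_{j-1}$ are bounded. By Proposition \ref{p:chain} the event $\mathcal G_N^c$ is therefore negligible, in the mode of convergence claimed. On $\mathcal G_N$ the product of the squared ratios tends to $\gamma_*^{m(m+1)}$, and Propositions \ref{p:real} and \ref{p:complex} give the limit of $\Psi_N$. It remains to collect factors, using $2N\sqrt\gamma/\sigma=1/\varepsilon$.

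In case (i),
\[
\varepsilon^{-2m^2}\mathcal V\to\pi^{-m}\,\Delta(\zeta_1,\bar\zeta_1,\dots,\zeta_m,\bar\zeta_m)\prod_j(\bar\zeta_j-\zeta_j),
\]
and the powers of $2N/\sigma$ and $\gamma$ combine to $\varepsilon^{-2m(m+1)}$. The limit in Proposition \ref{p:real} is symmetric in its arguments, so we may order them in conjugate pairs, and (i) follows. In case (ii),
\[
\varepsilon^{-m(m-1)}\mathcal V\to\pi^{-m}(4\sin^2\theta_*)^{m(m+1)/2}\,|\Delta(\zeta_1,\dots,\zeta_m)|^2,
\]
and the powers combine to $\varepsilon^{-m(m+1)}$. This gives (ii). \qed

\section{Limiting densities}\label{s:dens}

\begin{proof}[Proof of Corollary \ref{c:bulk}]
For $0<s<1$ the summand in \eqref{e:s} is a bounded continuous function $b$ of $a$. Its $\nu$-integral is strictly decreasing in $s$ and in $r$. Its limits at the ends of the two ranges show that $s_\nu$ is a decreasing bijection from the stated interval of radii onto $(0,1)$. If $r_N\to r$ in that interval, then $s\to s_\nu(r)$, the $b_i$ are bounded, $\sigma^2/N\to\int b^2d\nu>0$, and $\gamma$ has a positive limit $\gamma_*$. So \eqref{e:H} holds and $J=\R$. Implicit differentiation gives $s_\nu'(r)=-2\gamma_*/(r\int b^2d\nu)$, whence Theorem \ref{t:local}(ii) yields
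\[
\frac{\rho_{(1)}(z)}N\sim\frac1{2\pi Nr^2\varepsilon^2}\to\varrho(z).
\]
This is locally uniform, because the base point may depend on $N$. Since $\int_{\C_+}\varrho=1$, Scheff\'e's lemma gives convergence in $L^1$.

Let $\mathcal N_z$ count the eigenvalues within distance $u/\sqrt N$ of $z$. The limiting two-point function is at most the product of the densities. Hence $\mathcal N_z/(\pi u^2)$ has limiting mean $\varrho(z)$ and limiting variance at most $\varrho(z)/(\pi u^2)$, locally uniformly in $z$. For continuous $f$ with compact support in the open half annulus,
\[
\frac1N\sum_jf(z_j)=\int f(z)\frac{\mathcal N_z}{\pi u^2}\,d^2z+o(1).
\]
Letting $N\to\infty$ and then $u\to\infty$, we see that the left side converges in mean to $\int f\varrho$. As $\varrho$ has total mass $1$ on the open half annulus, weak convergence in probability follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:edge}]
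The two conditions say that $J=(0,\infty)$ and $F(t)=e^{-t^2/2}$. For this pair,
\begin{equation}\label{e:erfc}
h(y)\int_JF(t)^2e^{-ty}dt=\tfrac14\erfc(y/2),
\end{equation}
which proves sufficiency. Conversely, if the density has the stated limit, then every subsequential limit $(F,J)$ satisfies \eqref{e:erfc} for real $y/2\in\Omega$. The Laplace transform of $h\ge0$ converges up to its first real singularity, so it equals $F^{-2}$ on $J$. If $J$ were bounded, then $\Omega=\C$ and the left side of \eqref{e:erfc} would have the finite integral $|J|$, which is impossible. So $\sigma\to\infty$, and $F$ can only have negative zeros. The integral in \eqref{e:erfc} is asymptotic to $1/y$ as $y\to+\infty$, so the right tail of $h$ decays faster than any exponential. Hence $F^{-2}$ is analytic for $\re t<0$, and $F$ has no zeros. The zeros $-\sigma/b_i$ of $F_N$ therefore escape to infinity.
\end{proof}

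\begin{proof}[Proof of Corollary \ref{c:sphere}]
By Appendix \ref{a:iid}, the empirical spectral measure of $\bY^\dagger\bY$ converges in probability to a measure $\nu$ as in Corollary \ref{c:bulk}, with $s_\nu(r)=(1+\ell-\ell'r^2)/(1+r^2)$. Pass to almost surely convergent subsequences, condition on $\bY$, and apply that corollary.
\end{proof}

For a bounded list with this limit law $\nu$ one has $r\varepsilon\sim(1+r^2)/(2\sqrt{n+L})$ at the outer edge. So at $|z|=r_{\rm out}+\xi/\sqrt{n+L}$, Corollary \ref{c:edge} gives
\[
\frac{\rho_{(1)}(z)}{n+L}\sim\frac1{\pi(1+r_{\rm out}^2)^2}\,\erfc\Big(\frac{2\xi}{1+r_{\rm out}^2}\Big).
\]
This is the profile of \cite[Proposition 6.1]{MP}, now for each such list separately.

\section{Further work}

Theorem \ref{t:local} excludes points where the microscopic scale is comparable to $|z|$, such as the singular origin treated in \cite{BF,AAL}. Formula \eqref{e:exact} remains valid there and could be used to find how the density depends on the smallest singular values. We have also not treated angles with $\varepsilon\ll\theta\ll1$. Finally, our local limits are for prescribed singular values; averaging the correlation functions over a random list requires uniform integrability in addition.

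\appendix
\section{On induced matrices with independent entries}\label{a:iid}

The following is the usual Marchenko--Pastur argument, written for quaternion entries. Normalize the variance to $1$, and let $\qTr$ be the real part of the quaternion trace. For $\lambda,\epsilon>0$ put
\[
\bR=(\bX^\dagger\bX+\lambda\bW^\dagger\bW+\epsilon N)^{-1},\qquad u=\qTr\bR\le1/\epsilon .
\]
Let $x$ be a row of $\bX$ or $\bW$, and let $\bR_x$ be $\bR$ with that row omitted. Then $\|\bR_x\|$ and $|\qTr\bR_x-u|$ are at most $1/(\epsilon N)$. The diagonal entries of $\bR_x$ are real, so the law of large numbers applies to the diagonal part of $x\bR_xx^\dagger$, and the off-diagonal part has variance $O(1/N)$. Hence $\E|x\bR_xx^\dagger-u|\to0$. By the Sherman--Morrison formula, up to errors that tend to $0$ in probability,
\[
\frac1N\qTr\bX^\dagger\bX\bR=\frac{(1+\ell)u}{1+u},\qquad \frac\lambda N\qTr\bW^\dagger\bW\bR=\frac{(1+\ell')\lambda u}{1+\lambda u}.
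\]
The left sides add up to $1-\epsilon u$. By monotonicity, $u$ converges in probability to the unique solution of the resulting equation, and that solution has a finite limit as $\epsilon\to0$. Both left sides increase when $\epsilon$ is replaced by $0$, and their sum becomes $1$, so each changes by at most $\epsilon u$. We may therefore set $\epsilon=0$. Eliminating $u$, we find for the eigenvalues $a_i$ of $\bY^\dagger\bY$ that, in probability,
\[
\frac1N\sum_i\frac{a_i}{a_i+\lambda}\to s\in(0,1),\qquad\text{where}\qquad \lambda=\frac{(1-s)(1+\ell-s)}{s(\ell'+s)} .
\]
Here $s\to1$ as $\lambda\to0$ and $s\to0$ as $\lambda\to\infty$. So the empirical measure of the $a_i$ converges weakly in probability to a probability measure $\nu$ on $(0,\infty)$. Equation \eqref{e:s} for $\nu$ says that $\int a/(a+\lambda)\,d\nu=s$ at $\lambda=(1-s)r^2/s$, that is, $r^2=(1+\ell-s)/(\ell'+s)$. This is not constant in $s$, so $\nu$ is not a point mass.

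\begin{thebibliography}{99}\small
\bibitem{ABK} G. Akemann, S.-S. Byun and N.-G. Kang, Scaling limits of planar symplectic ensembles, \emph{SIGMA} 18 (2022), 007.
\bibitem{AAL} C. Atacan, N. Ayg\"un and Y.-W. Lee, Scaling limits for products of induced symplectic Ginibre matrices, arXiv:2611.25885.
\bibitem{dB} N. G. de Bruijn, On some multiple integrals involving determinants, \emph{J. Indian Math. Soc.} 19 (1955).
\bibitem{BC} S.-S. Byun and C. Charlier, On the almost-circular symplectic induced Ginibre ensemble, arXiv:2206.06021.
\bibitem{BF} S.-S. Byun and P. J. Forrester, Spherical induced ensembles with symplectic symmetry, \emph{SIGMA} 19 (2023), 033.
\bibitem{CS} H. B. Curry and I. J. Schoenberg, On P\'olya frequency functions IV, \emph{J. Analyse Math.} 17 (1966).
\bibitem{DS} J.-P. Dedieu and M. Shub, On random and mean exponents for unitarily invariant probability measures on $GL_n(\C)$, \emph{Ast\'erisque} 287 (2003).
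\bibitem{EKS} A. Edelman, E. Kostlan and M. Shub, How many eigenvalues of a random matrix are real?, \emph{J. Amer. Math. Soc.} 7 (1994).
\bibitem{FZ} J. Feinberg and A. Zee, Non-Gaussian non-Hermitian random matrix theory: phase transition and addition formalism, \emph{Nucl. Phys. B} 501 (1997).
\bibitem{FR} P. J. Forrester and E. M. Rains, Matrix averages relating to Ginibre ensembles, \emph{J. Phys. A} 42 (2009).
\bibitem{FK} Y. V. Fyodorov and B. A. Khoruzhenko, On absolute moments of characteristic polynomials of a certain class of complex random matrices, \emph{Comm. Math. Phys.} 273 (2007).
\bibitem{FS} Y. V. Fyodorov and H.-J. Sommers, Spectra of random contractions and scattering theory for discrete-time systems, \emph{JETP Lett.} 72 (2000).
\bibitem{Gin} J. Ginibre, Statistical ensembles of complex, quaternion, and real matrices, \emph{J. Math. Phys.} 6 (1965).
\bibitem{GKZ} A. Guionnet, M. Krishnapur and O. Zeitouni, The single ring theorem, \emph{Ann. of Math.} 174 (2011).
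\bibitem{HL} U. Haagerup and F. Larsen, Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras, \emph{J. Funct. Anal.} 176 (2000).
\bibitem{Kan} E. Kanzieper, Eigenvalue correlations in non-Hermitean symplectic random matrices, \emph{J. Phys. A} 35 (2002).
\bibitem{KL} B. A. Khoruzhenko and S. Lysychkin, Truncations of random symplectic unitary matrices, arXiv:2111.02381.
\bibitem{KK} M. Kieburg and H. K\"osters, Exact relation between singular value and eigenvalue statistics, arXiv:1601.02586.
\bibitem{Mac} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed., Oxford University Press, 1995.
\bibitem{MP} A. Mays and A. Ponsaing, An induced real quaternion spherical ensemble of random matrices, arXiv:1606.06000.
\bibitem{RV} M. Rudelson and R. Vershynin, Invertibility of random matrices: unitary and orthogonal perturbations, \emph{J. Amer. Math. Soc.} 27 (2014).
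\bibitem{SS} A. Serebryakov and N. Simm, Schur function expansion in non-Hermitian ensembles and averages of characteristic polynomials, arXiv:2310.20686.
\bibitem{WF} Y. Wei and Y. V. Fyodorov, On the mean density of complex eigenvalues for an ensemble of random matrices with prescribed singular values, \emph{J. Phys. A} 41 (2008).
\bibitem{Zir} M. R. Zirnbauer, Supersymmetry for systems with unitary disorder: circular ensembles, \emph{J. Phys. A} 29 (1996).
\end{thebibliography}

\end{document}
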